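# Contractive, Monotone, or Intractable: A Dichotomy for Unified Bellman Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Many safe reinforcement learning methods train several critics and couple them through a greedy policy. The resulting Bellman operator is discontinuous, and it has been unclear which designs of this kind can be solved. We classify them. Consider any semialgebraic, vector-valued Bellman operator that contracts while its decisions are held fixed. Either it is a triangular cascade of contractive blocks and monotone blocks, which value iteration solves one block at a time, or finding a fixed point to constant accuracy is PPAD-hard. For critics that share one actor, the tractable class nearly disappears. With a task critic and a Hamilton-Jacobi safety critic, every actor that consults both, other than to break ties, is intractable. For the unified operator of Rao et al. (2026), hardness holds at every discount factor, even with deterministic dynamics and no disturbance. Its coupled equations can have no deterministic solution, and its limiting learning dynamics can oscillate forever.

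## 1 Introduction

An agent in a safety-critical setting must judge both what an action earns and what it risks. A natural design learns one critic for each question and acts on the two together. Each critic, taken alone, is a contraction. Their combination need not be, because a change of the greedy action can make a critic's target jump.

The two classical designs avoid this difficulty. For a fixed multiplier, a constrained Markov decision process reduces to a single reward (Altman, 1999). Hamilton-Jacobi (HJ) safety filters solve the safety problem first and the task afterwards (Fisac et al., 2019; Hsu et al., 2024). Many methods couple the two objectives more tightly, for instance by thresholding a safety critic of the current policy (Srinivasan et al., 2020; Thananjeyan et al., 2021).

Rao et al. (2026) cap the task value by the policy's own HJ safety value. They note that their analysis does not make the coupled map a contraction. They prove local convergence when the safety margin is scaled so far that the cap is inactive on safe actions. This leaves two questions: can the coupled equations be solved when the cap is active, and could a different unification do better?

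Earlier negative results concern particular models. Oscillation has been observed for specific constrained and multi-objective rules (Lee et al., 2022; Vamplew et al., 2022). Theiler and Kantaros (2026) identify a conflict between contraction and other desirable properties of a single safety value. Stationary equilibria of general-sum stochastic games are PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023), as are fractional solutions of the stable paths problem (Griffin et al., 2002; Kintali et al., 2009). We know of no earlier classification of Bellman operators.

Our approach borrows from three sources. Chen et al. (2013) derive hardness for a whole family of markets from a single non-monotone example. Kosub (2008) classifies fixed-point problems for Boolean networks. The principle that sustained oscillation requires negative feedback goes back to Thomas; see Richard (2010). Our contributions are as follows.

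**A Complete Classification:** A Bellman operator either decomposes into contractive and monotone blocks or contains a negative feedback loop through a discontinuity. In the first case, fixed points without randomization always exist and can be approximated efficiently. In the second, they can fail to exist, and even randomized approximate fixed points are PPAD-hard to find.

**Rigidity of a Shared Actor:** A tractable actor shared by several critics can look, away from ties, at only one linear combination of them. That combination must obey a Bellman equation of its own. Even a fixed linear trade-off between return and HJ safety fails this test.

**Resolution for the Joint Operator:** We give deterministic instances of the equations of Rao et al. that exhibit hardness, nonexistence of deterministic solutions, and persistent oscillation.

## 2 Preliminaries

This section fixes notation and recalls the joint equations and the hardness result we use.

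### 2.1 Definitions and Notations

We write $\|\cdot\|$ for the supremum norm. A point $x=(x_1,\dots,x_m)\in(\mathbb R^k)^m$ has $m$ *slots*, one per available choice, each holding $k$ critic values. A map is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. Every finite composition of arithmetic operations, maxima, minima and comparisons is semialgebraic. A point is *regular* for a map if the map is $C^1$ near it.

### 2.2 The Joint Bellman Equations

Let $r\ge0$ be a reward and $g$ a safety margin, with the margin scale $K$ absorbed into $g$. For an action $a$ and a disturbance $d$, Rao et al. define

$$\mathcal T^\phi_\pi[Y](s,a,d)=(1-\gamma)g(s)+\gamma\min\{g(s),\ \mathbb E\,Y(s',\pi(s'))\},\tag{1}$$

$$\mathcal T_Y[Q](s,a,d)=(1-\gamma)\min\{r,g(s)\}+\gamma\min\Big\{r+\mathbb E\max_{a'}\min_{d'}Q(s',a',d'),\ Y(s,a,d)\Big\},\tag{2}$$

where $r=r(s,a,d)$. They seek $Y=\mathcal T^\phi_\pi[Y]$ and $Q=\mathcal T_Y[Q]$ with $\pi$ in the set $\Pi(Q)$ of greedy policies.

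Their algorithm updates $Y$ on a fast timescale and $Q$ on a slow one. Let $\Lambda(q)$ be the set of values taken by bounded solutions, defined for all real times, of $\dot y\in\operatorname{conv}\{\mathcal T^\phi_\pi[y]-y:\pi\in\Pi(q)\}$. Every solution of their averaged slow dynamics satisfies

$$\dot q\in\operatorname{conv}\{\mathcal T_y[q]-q:\ y\in\Lambda(q)\}.\tag{3}$$

### 2.3 Hardness of Fixed Points

PPAD is the class whose complete problems include finding approximate Brouwer fixed points (Papadimitriou, 1994). An instance of *Pure-Circuit* is a set of nodes, each the output of exactly one gate, with cycles allowed. A solution assigns $0$, $1$ or $\bot$ to every node, subject to two kinds of gate:

- **NOR**, with two inputs: the output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
- **PURIFY**, with two outputs: at least one output is in $\{0,1\}$, and both equal the input whenever the input is in $\{0,1\}$.

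Finding a solution is PPAD-complete (Deligkas et al., 2022).

## 3 Bellman Systems

We now define a class of operators that contains Eqs. 1–2, and identify the feature that decides its complexity.

### 3.1 The General Formulation

**Definition 1 (Bellman system).** A *Bellman system* is a family of semialgebraic *local operators* $\Psi:(\mathbb R^k)^m\to\mathbb R^k$, where $m$ may depend on $\Psi$. We require a common $\gamma<1$ such that

$$\|D\Psi(x)\,e\|\le\gamma\|e\|\ \text{ at every regular }x,\qquad \|\Psi(x)\|\le C_\Psi+\gamma\|x\|\ \text{ at every }x.\tag{4}$$

A local operator turns the expected continuation values of the available choices into the value of a state. The family has one member for each setting of the rewards and margins.

Condition 4 holds whenever each output coordinate is selected from finitely many $\gamma$-Lipschitz backups. The selection may be discontinuous, and different critics may follow different actors. For Eqs. 1–2, $k=2$ and the slots are action-disturbance pairs.

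An *instance* has a finite set $\mathcal S$ of nonterminal states and finitely many terminal states with prescribed values in $\mathbb R^k$. Each $s\in\mathcal S$ has a local operator $\Psi_s$ and a transition law $P(\cdot\mid s,c)$ for each slot $c$. For $V:\mathcal S\to\mathbb R^k$, extended by the terminal values, put

$$x_s(V)_c=\sum_{s'}P(s'\mid s,c)V(s').$$

### 3.2 Coupled Fixed Points

For $\varepsilon>0$, let $\Psi^\varepsilon(x)$ be the closure of $\{\Psi(y):y\text{ regular},\ \|y-x\|<\varepsilon\}$. Let $\Psi^0(x)=\bigcap_{\varepsilon>0}\Psi^\varepsilon(x)$.

**Definition 2 (Fixed points).** $V$ is an *$\varepsilon$-fixed point* if, for every $s\in\mathcal S$,

$$\operatorname{dist}\big(V(s),\ \operatorname{conv}\Psi_s^\varepsilon(x_s(V))\big)\le\varepsilon .$$

It is *pure* if this holds without the convex hull. A *fixed point* is the case $\varepsilon=0$.

The convex hull allows randomization at ties, as in the differential inclusions that describe greedy learning. Pure fixed points correspond to deterministic decisions.

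### 3.3 Switches and Feedback Loops

A *slot Jacobian* is a $k\times k$ matrix $\partial\Psi/\partial x_c$, evaluated at a regular point of some local operator.

A *switch* of $\Psi$ is a point $x$ near which all non-regular points lie on a $C^1$ hypersurface through $x$. Let $n=(n_1,\dots,n_m)$ be a normal to this hypersurface at $x$. By Condition 4, $\Psi$ has a limit at $x$ from each side. The *jump* $j\in\mathbb R^k$ is the limit from the side to which $n$ points, minus the other limit. The matrices $jn_c^\top$ are the *jump matrices*. They do not depend on the orientation of $n$.

Let $\mathcal G$ be the set of all finite products of slot Jacobians and jump matrices of the system, including the identity.

**Definition 3 (Negative loop).** A *negative loop* consists of a switch, a slot $c$, and $G\in\mathcal G$ such that $n_c^\top Gj<0$.

Thus a decision produces a jump which, after passing through other backups, argues against that same decision.

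In Eqs. 1–2, let two uncapped actions tie in joint value, with the second less safe by $\delta$. Then $j=(0,-\delta)$ and $n_2=(1,0)$. A backup in which the cap is active and the safety continuation is below $g$ has Jacobian

$$J=\begin{pmatrix}0&\gamma^2\\0&\gamma\end{pmatrix}.$$

Hence $n_2^\top Jj=-\gamma^2\delta<0$.

## 4 The Dichotomy

This section shows that negative loops are the only obstruction to solving a Bellman system.

**Definition 4 (Cascade).** A system is a *cascade* if there are subspaces $\{0\}=W_0\subset W_1\subset\dots\subset W_p=\mathbb R^k$ such that, for every $\Psi$, every $i$, and all regular $x,y$,

$$y-x\in W_i^m\ \Longrightarrow\ \Psi(y)-\Psi(x)\in W_i,$$

and each block $W_i/W_{i-1}$ has one of the following two types, the same for all $\Psi$.

- **Contractive:** with $\|u\|_i=\operatorname{dist}(u,W_{i-1})$, all regular $x,y$ with $y-x\in W_i^m$ satisfy
$$\|\Psi(y)-\Psi(x)\|_i\le\gamma\max_c\|y_c-x_c\|_i.$$
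- **Monotone:** there is a closed convex cone $\mathcal K_i$, independent of $\Psi$, with $\mathcal K_i-\mathcal K_i=W_i$ and $\mathcal K_i\cap-\mathcal K_i=W_{i-1}$, such that all regular $x,y$ satisfy
$$y-x\in\mathcal K_i^m\ \Longrightarrow\ \Psi(y)-\Psi(x)\in\mathcal K_i.$$

In suitable coordinates, the critics fall into ordered groups. Each group ignores the later ones and is contractive or monotone in its own variables.

An optimal safety critic followed by a filtered task critic is a cascade of two contractive blocks. The Boolean iteration for a viability kernel is a monotone block.

**Theorem 1 (Structure).** *For every Bellman system, the following are equivalent:*

1. *The system is a cascade.*
2. *Every instance has a pure fixed point.*
3. *The system has no negative loop.*

(Proof in Appendices A.2–A.4)

**Theorem 2 (Complexity).**

1. *For a cascade, blockwise value iteration finds a pure $\varepsilon$-fixed point, for any $\varepsilon\in(0,1]$, in $O(|\mathcal S|/\varepsilon)$ sweeps. The constant depends only on the system and on a bound for the $C_\Psi$ and terminal values in the instance.*
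2. *For every other system, there are a constant $\varepsilon>0$, finitely many local operators, and finitely many terminal values for which finding an $\varepsilon$-fixed point is PPAD-complete. Hardness holds with at most three successors per slot.*

(Proof in Appendices A.3–A.4)

The lower bound applies to algorithms that are given the entire model. Unless PPAD has polynomial-time algorithms, no choice of step sizes, target networks or timescale separation can solve every instance in polynomial time.

## 5 Several Critics and One Actor

We next specialize to critics that all evaluate the same policy.

A *label* $\ell$ records the rewards and margin at a state. It determines semialgebraic, $\gamma$-Lipschitz backups $B_{\ell,1},\dots,B_{\ell,m}:\mathbb R^k\to\mathbb R^k$, with $m\ge2$. An *actor* is any semialgebraic map $\sigma:(\mathbb R^k)^m\to\{1,\dots,m\}$ from action-value tables to choices. It may maximize a score, apply a threshold, or play a max-min strategy. The associated system consists of the operators

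$$\Psi_\ell(v)=x_{\sigma(x)},\qquad x_a=B_{\ell,a}(v_a),$$

together with the $B_{\ell,a}$ themselves, which describe states with no decision.

**Assumption 1 (Attainable tables).** There is an invertible matrix $\Gamma$ with the following property. For every table $x$, there are $\ell$ and $v$ such that, for each $a$, we have $B_{\ell,a}(v_a)=x_a$ and $B_{\ell,a}$ is affine near $v_a$ with linear part $\Gamma$.

Additive critics and HJ critics satisfy this assumption. Take $\Gamma$ to be the diagonal matrix of their discount factors, and choose the margin above the safety entries of the table. With rewards and margins of either sign, absorbing states realize all terminal values for these critics.

**Theorem 3 (Rigidity).** *Under Assumption 1, suppose the system is a cascade and $\sigma$ is not constant on its regular points. Then there is $w\neq0$ such that:*

1. *Every $w\cdot B_{\ell,a}(v)$ depends only on $w\cdot v$.*
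2. *On regular tables, $\sigma(x)$ depends only on $(w\cdot x_1,\dots,w\cdot x_m)$.*

(Proof in Appendix A.5)

The non-regular tables form a null set, so all information other than $w\cdot x_a$ can only break ties.

**Corollary 1 (Intractable unifications).** *Each of the following falls under Theorem 2(2):*

1. *A task critic and an HJ critic, with any actor that depends on both on its regular tables. This includes a fixed linear penalty.*
2. *Two additive critics with different discount factors, with any such actor.*
3. *Additive critics with a common discount factor, with an actor that maximizes a continuous semialgebraic score that is not a function of one linear form.*
4. *An additive task critic, maximized over the actions whose additive cost critic is below a threshold.*

(Proof in Appendix A.5)

## 6 The Joint Operator at Finite Margin Scale

The general reduction uses stochastic transitions and free terminal values. For Eqs. 1–2, neither is needed.

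With no disturbance, call $(Y,Q,\pi)$ an *$\varepsilon$-solution* if both Bellman residuals are at most $\varepsilon$ and

$$\sum_a\pi(a\mid s)Q(s,a)\ge\max_aQ(s,a)-\varepsilon\quad\text{for all }s.$$

Here Eq. 1 averages the next action under $\pi$. The definition admits softmax policies at low temperature.

**Theorem 4 (Hardness and oscillation).** *Fix a rational $\gamma\in(0,1)$. The following hold on deterministic systems with no disturbance, at most three actions per state, and strictly positive margins.*

1. *For an absolute constant $c>0$, finding a $c\gamma^6(1-\gamma)^2$-solution is PPAD-hard.*
2. *Deciding whether an exact solution with a deterministic policy exists is NP-hard. One five-state system has no such solution.*
3. *On that five-state system, the greedy policy of temporal-difference learning changes infinitely often, almost surely, from every initialization. This holds for all Robbins-Monro step sizes, at any ratio of timescales, under martingale-difference noise of bounded conditional variance.*
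4. *There are a system and a nonempty open set of initial conditions from which no solution of Eq. 3 converges. An action gap is above $\gamma^6(1-\gamma)/8$ and below its negative at arbitrarily late times.*

(Proof in Appendix A.6)

Dividing the margins by $K$ gives these instances at any prescribed margin scale. They do not contradict the convergence theorem of Rao et al., because their instance-dependent threshold $K^*$ exceeds $K$ here. Every state is safe, so their negative certification assumption holds vacuously. The failure comes from the active cap.

**Remark (Removing the loop).** Replace $Y(s',\pi(s'))$ in Eq. 1 by $\max_{a'}\min_{d'}Y(s',a',d')$. Both equations are then $\gamma$-Lipschitz in $(Y,Q)$, so the pair forms a single contractive block for every $K$. Capping the task value is therefore compatible with tractability when the safety critic has its own actor.

## 7 Conclusion and Limitations

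Among Bellman systems, contraction and monotonicity, arranged in a cascade, account for every design that is not PPAD-hard. With a shared actor, the only tractable trade-off away from ties is a linear combination that is itself a value function. This gives a computational reason for the separation of safety and task in filter architectures.

**Limitations.** The hardness is worst-case and concerns reaching a fixed point. It does not rule out finding a safe policy by other means. The general theorem permits stochastic transitions and arbitrary terminal values, so restricted environments may admit further tractable designs. Learned global multipliers are outside our model, as are smooth actors whose derivatives violate Condition 4. Our bound for cascades is polynomial in $1/\varepsilon$, and we make no claim about exact computation.

## A Proofs of Theoretical Results

### A.1 Generic Lines (Sec. 3.3)

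We use standard facts about a semialgebraic map on $\mathbb R^D$ (Bochnak et al., 1998).

- Its non-regular points form a closed semialgebraic set $Z$ of dimension less than $D$. In particular, $Z$ lies in the zero set of a nonzero polynomial.
- There is a closed semialgebraic $Z_0\subset Z$ of dimension at most $D-2$ such that $Z\setminus Z_0$ is a $C^1$ hypersurface or is empty.

For a local operator, every point of $Z\setminus Z_0$ is a switch.

**Lemma 1.** *Fix $e\ne0$. For almost every $x$, the line $x+\mathbb Re$ avoids $Z_0$ and crosses $Z$ transversally at finitely many points. Call such a line generic. If it is generic for a local operator $\Psi$, and $x$ and $x+e$ are regular, then*

$$\Psi(x+e)-\Psi(x)=\int_0^1D\Psi(x+te)\,e\,dt+\sum_{\text{crossings}}\frac1{|n\cdot e|}\sum_c jn_c^\top e_c.\tag{5}$$

*Proof.* Project along $e$ onto $\mathbb R^{D-1}$. The image of $Z_0$ is null by its dimension. By Sard's theorem, so are the critical values of the projection restricted to $Z\setminus Z_0$. Transversal crossings are isolated, and a discrete semialgebraic set is finite. Each crossing changes $\Psi$ by $\operatorname{sgn}(n\cdot e)\,j$, which is the displayed summand. ∎

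**Lemma 2.** *Let $\mathcal K$ be a closed convex cone, possibly a subspace, that is invariant under $\mathcal G$. If $x,y$ are regular and $y-x\in\mathcal K^m$, then $\Psi(y)-\Psi(x)\in\mathcal K$.*

*Proof.* Translate the segment slightly so that its line is generic. Every term of Eq. 5 lies in $\mathcal K$. Now let the translation tend to zero. ∎

### A.2 Systems Without Negative Loops Are Cascades (Sec. 4)

We prove (3)⇒(1) in Theorem 1. Take a maximal chain $\{0\}=W_0\subset\dots\subset W_p=\mathbb R^k$ of $\mathcal G$-invariant subspaces. Lemma 2 gives the first requirement of Definition 4. Fix $i$.

**Case 1: every jump matrix maps $W_i$ into $W_{i-1}$.** For $e\in W_i^m$, the sum over crossings in Eq. 5 lies in $W_{i-1}$. Also, $D\Psi$ maps $W_{i-1}^m$ into $W_{i-1}$. Subtracting from each $e_c$ its nearest point in $W_{i-1}$ and using Condition 4 gives

$$\|D\Psi\,e\|_i\le\gamma\max_c\|e_c\|_i.$$

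Integrating, and passing to the limit as in Lemma 2, shows that the block is contractive.

**Case 2: some jump matrix $jn_c^\top$ does not map $W_i$ into $W_{i-1}$.** Then $n_c$ does not vanish on $W_i$, and $j\in W_i\setminus W_{i-1}$. Invariance of $W_{i-1}$ forces $n_c$ to vanish on $W_{i-1}$. Define

$$\mathcal K_i=\{v\in W_i:\ n_c^\top Gv\ge0\text{ for all }G\in\mathcal G\}.$$

This is an invariant closed convex cone containing $W_{i-1}$. It contains $j$ because there is no negative loop.

The invariant subspace $\mathcal K_i-\mathcal K_i$ strictly contains $W_{i-1}$, so by maximality it equals $W_i$. The invariant subspace $\mathcal K_i\cap-\mathcal K_i$ is annihilated by $n_c$, so it equals $W_{i-1}$. By Lemma 2, the block is monotone. ∎

### A.3 Solving a Cascade (Sec. 4)

We prove (1)⇒(2) in Theorem 1, and Theorem 2(1).

**Step 1: consistent tie-breaking.** With $D=km$, define

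$$\Psi^*(x)=\lim_{\eta_1\downarrow0}\cdots\lim_{\eta_D\downarrow0}\Psi(x+\eta).$$

The limits exist because bounded semialgebraic functions of one variable have one-sided limits, and taking a limit preserves semialgebraicity.

Suppose a closed condition on $(\Psi(x+\eta),\Psi(y+\eta))$ holds for all small $\eta$ off the zero set of a nonzero polynomial. After the innermost limit, it holds off the zero set of any nonzero coefficient of that polynomial, viewed as a polynomial in $\eta_D$. By induction, it holds for $(\Psi^*(x),\Psi^*(y))$.

Consequently $\Psi^*(x)\in\Psi^0(x)$, and $\Psi^*$ satisfies Definition 4 and the growth bound at all points. Put $(TV)(s)=\Psi_s^*(x_s(V))$. A sweep is one evaluation of $T$. It suffices to find $V$ with $\|TV-V\|\le\varepsilon$.

**Step 2: reduction to one block.** We process $i=p,\dots,1$, starting from $V=0$. Suppose that

$$TV-V\in\rho+W_i^{\mathcal S},\qquad\|\rho\|\le(p-i)\varepsilon/p.$$

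Then $F(u)=T(V+u)-V-\rho$ maps $W_i^{\mathcal S}$ into itself and descends to $(W_i/W_{i-1})^{\mathcal S}$. Choosing representatives of least norm gives

$$\|F(u)\|_i\le C'+\gamma\|u\|_i,\tag{6}$$

where $C'$ depends on $\|V\|$ and on the bounds in the theorem, but not on $|\mathcal S|$.

If $\|F(u)-u\|_i\le\varepsilon/p$, then $V+u$ satisfies the hypothesis for $i-1$. On a contractive block, $F$ is a $\gamma$-contraction. Banach's theorem gives an exact fixed point, and iteration converges to it geometrically.

**Step 3: a monotone block.** In the quotient, $\mathcal K_i$ is a pointed cone with nonempty interior. Choose an interior vector $e$, and a linear functional $h$ with $h(v)\ge\|v\|_i$ on the cone. Order functions on $\mathcal S$ statewise, so that $F$ is monotone. For any bounded monotone sequence, telescoping $\sum_s h(u_n(s))$ gives

$$\sum_n\|u_{n+1}-u_n\|_i=O(|\mathcal S|).\tag{7}$$

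Choose a constant $R\ge1$ with $F(0)\le Re$, and iterate $u_{n+1}=F(u_n)-Re$ from $u_0=0$. The sequence decreases, and it is bounded by Eq. 6. By Eq. 7, within $O(|\mathcal S|)$ steps some increment is small enough that $u_n-u_{n+1}\le Re$. For this $n$, we have $u_n\le F(u_n)$.

Now iterate $F$ from that point. The sequence increases and is bounded. By Eq. 7, it reaches residual $\varepsilon/p$ within $O(|\mathcal S|/\varepsilon)$ steps. All iterates are bounded independently of $|\mathcal S|$, so the constants remain bounded across the $p\le k$ blocks.

**Step 4: exact existence.** We use the argument of Abian and Brown (1961). Take a closed $F$-invariant ball containing the point found in Step 3, and let $\mathcal P$ be its points with $u\le F(u)$.

Along a chain in $\mathcal P$, differences of the bounded functional $\sum_s h(u(s))$ dominate distances. The chain therefore converges to an upper bound $u^*$. Each member $u$ of the chain satisfies $u\le F(u)\le F(u^*)$, so $u^*\in\mathcal P$.

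By Zorn's lemma, $\mathcal P$ has a maximal element $u$. Since $F(u)\in\mathcal P$ and $F(u)\ge u$, it is a fixed point. Step 2 with $\varepsilon=0$ now gives a pure fixed point of the instance. ∎

### A.4 Negative Loops Simulate Circuits (Sec. 4)

We prove (2)⇒(3) in Theorem 1, and Theorem 2(2).

Split the product in a negative loop at its jump matrices. This gives switches indexed cyclically by $i=1,\dots,N$, with jumps $j_i$, selected slot normals $\nu_i\in\mathbb R^k$, and possibly empty products $A_i$ of slot Jacobians, such that

$$a_i=\nu_i^\top A_ij_{i-1},\qquad\prod_{i=1}^Na_i<0.\tag{8}$$

Write $b_i$ and $b_i+j_i$ for the two limits at switch $i$. Choose $\omega_i$ with $\omega_i\cdot j_i=1$. Let $\lambda>0$ be a small rational number.

**Step 1: comparators.** A *comparator of type $i$* has a threshold $\theta\in\{\frac14,\frac13,\frac12,\frac23\}$ and one or two inputs, which are output states of comparators of type $i-1$.

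Write $A_i=J_q\cdots J_1$, where $J_l$ is the Jacobian of $\Psi_l$ in slot $c_l$ at the regular point $x^l$. Let $\Psi_{q+1}$, $c_{q+1}$ and $x^{q+1}$ be the operator, selected slot and location of switch $i$. Put

$$z_0=b_{i-1}+\theta j_{i-1},\qquad z_l=\Psi_l(x^l)\quad(1\le l\le q).$$

The comparator has states $u_1,\dots,u_{q+1}$, and $u_l$ uses $\Psi_l$. Its transitions are as follows.

- Each slot $c\ne c_l$ leads to a terminal of value $x^l_c$.
- Slot $c_l$ leads to $u_{l-1}$ with probability $\lambda$. Otherwise it leads to a terminal of value $(x^l_{c_l}-\lambda z_{l-1})/(1-\lambda)$.

Here $u_0$ stands for a uniformly chosen input, and $V(u_0)$ is the mean value of the inputs. Thus the argument of $\Psi_l$ is $x^l$, displaced in slot $c_l$ by

$$\lambda\big(V(u_{l-1})-z_{l-1}\big).\tag{9}$$

The output state is $u_{q+1}$, and its *signal* is $t=\omega_i\cdot(V(u_{q+1})-b_i)$.

**Step 2: behavior at an approximate fixed point.** Let $\varepsilon=\lambda^{\bar q+2}$, where $\bar q$ is the largest length of any $A_i$. Let $V$ be an $\varepsilon$-fixed point of any network of comparators. All estimates below are as $\lambda\to0$. They are uniform over networks, because only finitely many operators and points occur.

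The growth bound gives $\|V\|=O(1)$. By Eq. 9, the argument at every output state is within $O(\lambda)$ of its switch. Therefore

$$V(u_{q+1})=b_i+tj_i+o(1),\qquad -o(1)\le t\le1+o(1).$$

If $\bar t$ is the mean input signal of a comparator, then $V(u_0)-z_0=(\bar t-\theta)j_{i-1}+o(1)$. Differentiability at $x^l$ and Eq. 9 give, by induction for $l\le q$,

$$V(u_l)-z_l=\lambda^l\big[(\bar t-\theta)J_l\cdots J_1j_{i-1}+o(1)\big].$$

Hence every $y$ within $\varepsilon$ of the argument at $u_{q+1}$ satisfies

$$\|y-x^{q+1}\|=O(\lambda^{q+1}),\qquad n\cdot(y-x^{q+1})=\lambda^{q+1}\big[(\bar t-\theta)a_i+o(1)\big].$$

Suppose $|\bar t-\theta|\ge\frac16$. Since the switching hypersurface is $C^1$, all such $y$ lie on the side given by the sign of $a_i(\bar t-\theta)$. It follows that

$$t=\mathbf 1\{a_i(\bar t-\theta)>0\}+o(1).$$

**Step 3: inverters.** Chain comparators of types $1,\dots,N$. The first has threshold $\theta$. Each later one has a single input and threshold $\frac12$. By Eq. 8, the result is an *inverter* whose inputs and output all have type $N$:

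$$\bar t\le\theta-\tfrac16\ \Rightarrow\ t=1+o(1),\qquad \bar t\ge\theta+\tfrac16\ \Rightarrow\ t=o(1).\tag{10}$$

Fix $\lambda$ so that the errors in the signals are below $1/100$.

Connect an inverter with $\theta=\frac12$ to itself. At a pure fixed point, its signal would be near $0$ or near $1$, and either contradicts Eq. 10. This proves (2)⇒(3) and completes Theorem 1.

**Step 4: hardness.** Read a signal as $0$ if it is at most $\frac1{20}$, as $1$ if it is at least $\frac{19}{20}$, and as $\bot$ otherwise.

A two-input inverter with $\theta=\frac14$ implements NOR. For PURIFY, feed the input to two inverters with thresholds $\frac13$ and $\frac23$, and follow each by an inverter with threshold $\frac12$. An input that reads $0$ or $1$ is copied to both outputs. For an arbitrary input signal $t$, the first output reads $1$ if $t\ge\frac12$, and the second reads $0$ if $t\le\frac12$.

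This reduces Pure-Circuit to finding an $\varepsilon$-fixed point, with a constant number of states per gate. Rounding the terminal values and decoding constants to rationals within $\varepsilon$ does not affect the estimates.

**Step 5: membership.** For a fixed $\varepsilon$ and finitely many operators and terminal values, all relevant arguments lie in a fixed cube. Tabulate each $\Psi^*$ from Appendix A.3 to accuracy $\varepsilon/4$ on a grid of mesh $\varepsilon/2$, and interpolate multilinearly. The definition of $\Psi^*$ and the inclusion $\Psi^*(x)\in\Psi^0(x)$ do not require a cascade.

The resulting Bellman map is Lipschitz and polynomial-time computable, and it preserves a sufficiently large cube. Any point that it moves by at most $\varepsilon/2$ is an $\varepsilon$-fixed point. Finding such a point is an approximate Brouwer problem, which lies in PPAD. ∎

### A.5 Several Critics and One Actor (Sec. 5)

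**Proof of Theorem 3.** The map $\sigma$ is locally constant at its regular points. Call a point of its hypersurface $Z\setminus Z_0$ a *boundary* if different actions $a,b$ are chosen on the two sides. Let $n$ point to the side of $b$, and put $j=x_b-x_a$. Boundaries exist, by Lemma 1 and the hypothesis on $\sigma$.

By Assumption 1, each boundary gives a switch of some $\Psi_\ell$, with jump $j$ and slot normals $\Gamma^\top n_c$. Let $\mathcal J$ be the set of Jacobians of the backups, so that $\Gamma\in\mathcal J$. Let $\mathcal G_0$ consist of all products, including the identity, of members of $\mathcal J$ and of the matrices $jn_c^\top\Gamma$. By Theorem 1, every boundary satisfies

$$n_c^\top\Gamma Gj\ge0\qquad\text{for all }c\text{ and all }G\in\mathcal G_0.\tag{11}$$

Let $U$ be the largest $\mathcal J$-invariant subspace annihilated by all $n_c$ at all boundaries. It is a proper subspace.

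Suppose $U=w^\perp$ has codimension one. Invariance of $U$, Eq. 5 and continuity of the backups give conclusion 1. A generic line with direction in $U^m$ crosses no boundary, because it would be tangent there. This gives conclusion 2.

We now assume that $U$ has codimension at least two and derive a contradiction.

**Step 1: every proper $\mathcal G_0$-invariant subspace $W$ lies in $U$.** Since $\Gamma$ is invertible, $\Gamma W=W$. Suppose some $n_c$ does not vanish on $W$. The same is true at nearby boundaries, and invariance then puts their jumps in $W$.

A piece of the hypersurface therefore lies in the proper subspace $\{x:x_b-x_a\in W\}$, which must be its tangent space. That subspace contains $W^m$, so $n_c$ vanishes on $W$, a contradiction. Thus all slot normals annihilate $W$, and $W\subset U$.

**Step 2: an invariant cone.** The subspace $\{x:x_b-x_a\in U\}$ has codimension at least two, so it contains no piece of a hypersurface. Choose a boundary $x^0$, between actions $a$ and $b$, whose jump $j^0$ is not in $U$. Choose $c$ with $n^0_c\ne0$, and set

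$$\mathcal K=\{v:\ (n_c^0)^\top\Gamma Gv\ge0\text{ for all }G\in\mathcal G_0\}.$$

This invariant closed convex cone is not all of $\mathbb R^k$, and it contains $j^0$ by Eq. 11. Step 1 gives $\mathcal K-\mathcal K=\mathbb R^k$ and $\mathcal K\cap-\mathcal K\subset U$.

Hence $\mathcal K$ has nonempty interior, and its dual cone spans a space of dimension at least two. We can therefore choose linearly independent $f,h$ in the dual cone with $f\cdot j^0>0$.

At any boundary, invariance gives

$$(n\cdot e)\,j\in\mathcal K\qquad\text{for all }e\in(\Gamma\mathcal K)^m.\tag{12}$$

Some such $e$ has $n\cdot e\ne0$, so $j\in\pm\mathcal K$. In particular, $(f\cdot j)(h\cdot j)\ge0$.

**Step 3: a region with no exchange between two groups of actions.** Choose $\theta$ strictly between $f\cdot x^0_a$ and $f\cdot x^0_b$, and different from every $f\cdot x^0_c$. Let $H=\{c:f\cdot x_c^0>\theta\}$. Define the open convex sets

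$$\mathcal U=\{x:\ f\cdot x_c>f\cdot x_{c'}\ \text{ for all }c\in H,\ c'\notin H\},$$

$$\mathcal U'=\{x\in\mathcal U:\ h\cdot x_c<h\cdot x_{c'}\ \text{ for all }c\in H,\ c'\notin H\}.$$

A boundary in $\mathcal U'$ between $H$ and its complement would have $(f\cdot j)(h\cdot j)<0$, so there is none. By Lemma 1, the indicator of $\sigma(x)\in H$ is constant on the regular points of $\mathcal U'$.

**Step 4: reaching that region from both groups.** Choose $u$ in the interior of $\Gamma\mathcal K$. Choose a small $v$ with $f\cdot v=0$, $h\cdot v>0$ and $u+v\in\Gamma\mathcal K$.

Start near $x^0$ on the side where $b\in H$ is chosen. Follow a generic ray with velocity $u$ in the slots of $H$ and $u+v$ in the other slots. The ray stays in $\mathcal U$ and eventually stays in $\mathcal U'$. By Eq. 12, no change of action lowers $f\cdot x_{\sigma(x)}$, so the chosen action never leaves $H$.

Next start on the side where $a\notin H$ is chosen. Follow a generic ray with velocity $-(u+v)$ in the slots of $H$ and $-u$ in the others. This ray also stays in $\mathcal U$ and eventually stays in $\mathcal U'$. No change of action raises $f\cdot x_{\sigma(x)}$, so the chosen action never enters $H$.

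The two rays contradict Step 3. ∎

**Proof of Corollary 1.** Suppose the system is a cascade. In every case the actor is nonconstant on regular tables, so Theorem 3 supplies $w$. Its first conclusion makes $w$ a left eigenvector of every backup Jacobian.

In case 1, the backup has Jacobian $\operatorname{diag}(\gamma_1,0)$ where the safety continuation exceeds the margin. In case 2, it has Jacobian $\operatorname{diag}(\gamma_1,\gamma_2)$ with $\gamma_1\ne\gamma_2$. Either way, $w$ lies on a coordinate axis, so the actor ignores one critic. This contradicts the hypothesis.

In case 3, there are $z,z'$ with $w\cdot z=w\cdot z'$ such that $z$ has the higher score. The tables $(z,z',\dots,z')$ and $(z',z,z',\dots,z')$ are regular and have the same projections. The actor chooses differently on them, contradicting the second conclusion of Theorem 3.

In case 4, use the same two tables. If $w$ lies on the task axis, take $z$ strictly feasible and $z'$ strictly infeasible, with equal task values. Otherwise take both strictly feasible, with $w\cdot z=w\cdot z'$ and a larger task value at $z$. ∎

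### A.6 The Joint Operator (Sec. 6)

The construction is modeled on the cyclic preferences of Griffin et al. (2002). Put $\kappa=(1-\gamma)/2$. Take a directed graph of out-degree at most two, with a threshold $\theta_i\in(0,1)$ at each node, and set

$$\vartheta_i=\gamma^3-\gamma^6\kappa(1-\theta_i)\in(0,1).$$

The system has a sink, a decision state for every node, and a three-state corridor $l_1,l_2,l_3$ leading to each node $l$.

| State and action | Margin | Reward | Next state |
|---|---|---|---|
| sink | $1$ | $0$ | sink |
| $i$, stop | $1$ | $\vartheta_i$ | sink |
| $i$, follow an out-neighbor $l$ | $1$ | $0$ | $l_1$ |
| $l_1$ | $1-\kappa$ | $0$ | $l_2$ |
| $l_2$ | $2$ | $0$ | $l_3$ |
| $l_3$ | $1$ | $1$ | $l$ |

Fix a policy, and let $t_l$ be its probability of stopping at $l$. Every safety value is at least the smallest margin, $1-\kappa$. Eq. 1 then gives, in order,

$$Y(\text{sink})=Y(i,\text{stop})=1,\qquad Y(l_1)=1-\kappa,\qquad Y(i,\text{follow})=1-\gamma\kappa,$$

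$$Y(l_3)=1-\gamma^2\kappa(1-t_l),\qquad Y(l_2)>1+\kappa.\tag{13}$$

In Eq. 2, $Q(\text{sink})=0$ and $Q(i,\text{stop})=\vartheta_i$. The cap is active at $l_3$, so

$$Q(l_3)=1-\gamma^3\kappa(1-t_l).$$

The cap is inactive at $l_2$ because $Q(l_3)\le1$. It is inactive at $l_1$ and at the follow action because $\gamma<1-\kappa$. Each of these three backups multiplies the value by $\gamma$. Hence

$$Q(i,\text{follow }l)-Q(i,\text{stop})=\gamma^6\kappa\,(t_l-\theta_i).\tag{14}$$

**Part 1.** In an $\varepsilon$-solution, the sink values and the lower bound on $Y$ hold up to $\varepsilon/(1-\gamma)$. The rest of the calculation uses a bounded number of $1$-Lipschitz steps. Thus Eq. 14 holds up to $O(\varepsilon/(1-\gamma))$, with an absolute constant.

Take $\varepsilon=c\gamma^6(1-\gamma)^2$ with $c$ small. If $|t_l-\theta_i|\ge\frac16$, the gap in Eq. 14 has the correct sign and magnitude at least $\gamma^6\kappa/7$. Actions that are this far from greedy have total probability at most $1/20$. Therefore:

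- If every out-neighbor has $t_l\le\theta_i-\frac16$, then $t_i\ge\frac{19}{20}$.
- If some out-neighbor has $t_l\ge\theta_i+\frac16$, then $t_i\le\frac1{20}$.

A node with two out-neighbors and $\theta_i=\frac12$ implements NOR. A node with one out-neighbor is an inverter. PURIFY is built as in Appendix A.4, so the problem is PPAD-hard.

**Part 2.** Set every $\theta_i=\frac12$. By Eq. 14, a deterministic policy gives an exact solution precisely when each node stops if and only if none of its out-neighbors stops. This says that the stopping nodes form a kernel of the directed graph. Deciding whether a kernel exists is NP-complete for out-degree at most two (Fraenkel, 1981).

A single node with a self-loop cannot satisfy this condition. Its system has five states.

**Part 3.** For a fixed policy $\pi$, the map $(Y,Q)\mapsto(\mathcal T^\phi_\pi[Y],\mathcal T_Y[Q])$ is a $\gamma$-contraction in the supremum norm. Stochastic approximation of such a map converges almost surely to its fixed point, provided each coordinate has Robbins-Monro step sizes and the stated noise (Tsitsiklis, 1994).

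Fix $\pi$ and a time $n_0$. Starting at $n_0$, follow the learning process until its greedy policy first differs from $\pi$, and then continue with noiseless updates for $\pi$. This auxiliary process converges almost surely.

On the event that the greedy policy equals $\pi$ from time $n_0$ onward, the two processes coincide. The policy $\pi$ is then greedy at the limit, contrary to Part 2. So this event has probability zero. There are only countably many pairs $(\pi,n_0)$, which proves the claim.

**Part 4.** Use a directed cycle of odd length $L$, in which node $i$ can follow node $i-1$ and every threshold is $\frac12$.

*The fast dynamics.* A bounded solution on $\mathbb R$ of $\dot y=h(\tau)-y$ satisfies $y(0)=\int_{-\infty}^0e^\tau h(\tau)\,d\tau$. For a bounded solution of the fast inclusion, the infimum $\underline y$ over coordinates and times therefore obeys

$$\underline y\ge(1-\gamma)(1-\kappa)+\gamma\min\{1-\kappa,\underline y\}.$$

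So $\underline y\ge1-\kappa$. The derivation of Eq. 13 now applies to every $y\in\Lambda(q)$, with some $t_l\in[0,1]$. Moreover, $t_l=1$ if $q$ strictly prefers stopping at $l$, and $t_l=0$ if it strictly prefers following.

*The slow dynamics.* Fix a small $\eta>0$. Suppose every coordinate of $q$ is within $\eta$ of the range of values computed above for $t_l\in[0,1]$. The same branches of Eq. 2 are then active. With $l=i-1$, Eq. 3 becomes

$$\dot q(l_3)=1-\gamma^3\kappa(1-t_l)-q(l_3),\qquad \dot q(l_2)=\gamma q(l_3)-q(l_2),$$

$$\dot q(l_1)=\gamma q(l_2)-q(l_1),\qquad \dot q(i,\text{follow})=\gamma q(l_1)-q(i,\text{follow}).$$

The remaining coordinates satisfy

$$\dot q(\text{sink})=-(1-\gamma)q(\text{sink}),\qquad \dot q(i,\text{stop})=\vartheta_i+\gamma q(\text{sink})-q(i,\text{stop}).$$

These equations preserve the region. Node $i$ thus receives the input $t_{i-1}$ through four stable first-order filters. Let $\Delta_i=q(i,\text{follow})-q(i,\text{stop})$.

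*Response to a change of input.* Suppose the coordinates are at rest and the input changes between $0$ and $1$ at time zero. Then

$$\Delta_i(\tau)=\pm\gamma^6\kappa\big(E(\tau)-\tfrac12\big),\qquad E(\tau)=\int_0^\tau\frac{u^3e^{-u}}6\,du.$$

We have $E(3)<0.36$, $E(4)>0.56$, and $E'>0.19$ on $[3,4]$. An initial deviation of at most $\eta$ from rest changes $\Delta_i$ by at most $2\eta$, and $\dot\Delta_i$ by at most $4\eta$, at all later times.

For small $\eta$, as long as the input is held, $\Delta_i$ therefore vanishes exactly once. It does so transversally, at a time in $[3,4]$. There is also $T_0\ge4$, independent of $L$, after which the filters are within $\eta$ of their new rest point.

*A circulating change.* Choose an odd $L\ge3$ with $3L\ge T_0$. Initialize the filters of each even node within $\eta$ of rest for input $1$, and those of each odd node within $\eta$ of rest for input $0$. Initialize the sink and stop coordinates within $\eta$ of their rest values.

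The odd nodes then stop and the even nodes follow. Only node $1$ has an input that differs from the one for which it was initialized. It changes its action after a time in $[3,4]$, and until then every other gap keeps its sign. Its change presents a new input to node $2$, and the argument repeats.

Successive input changes at any one node are at least $3L\ge T_0$ apart. Its filters are therefore within $\eta$ of rest whenever a new change arrives, and the induction continues forever. Each $\Delta_i$ comes within $2\eta$ of both $\gamma^6\kappa/2$ and $-\gamma^6\kappa/2$ at arbitrarily late times. Taking $\eta<\gamma^6\kappa/8$ completes the proof. ∎
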